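\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rplus}{\R_{>0}}
\newcommand{\Rpluszero}{\R_{\geq 0}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Characterization of Maximum Nash Welfare
Among Additive Welfarist Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{additive welfarist rule} divides indivisible goods by applying a strictly increasing function $f$ to each agent's utility and maximizing the total.
Consider a fixed number $n \geq 2$ of agents with additive real-valued utilities, and instances in which all agents can obtain positive utility at once.
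Celine, Suksompong, and Yuen proved that if $f$ is continuous on the positive reals, then the rule guarantees envy-freeness up to one good (EF1) for identical goods exactly when $f$ is logarithmic, in which case it is the maximum Nash welfare rule.
We give a short, self-contained proof.
We average the inequality obtained by moving one good, and the first-order condition of the averaged inequality is already the desired formula for $f$.
No iteration and no functional equation are needed.
We also show that continuity need not be assumed, either in this theorem or in its counterparts for two-value instances and for normalized instances with at least three agents.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Whenever heirs split an estate or departments share equipment, someone has to decide who gets what.
The theory of \emph{fair division} asks which procedures for making such decisions can be justified to all participants \citep{BramsTa96,Moulin03}.
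For indivisible goods, a standard benchmark is \emph{envy-freeness up to one good (EF1)}: an agent who prefers another agent's bundle should cease to do so once a suitable good is taken out of it \citep{LiptonMaMo04,Budish11}.

Can this benchmark be met simply by maximizing welfare?
An \emph{additive welfarist rule} scores each agent's utility with a strictly increasing function $f$ and selects an allocation of highest total score.
The choice $f = \log$ gives the \emph{maximum Nash welfare (MNW)} rule.
\citet{CaragiannisKuMo19} showed that under additive utilities, MNW yields EF1 in every \emph{positive-admitting} instance, that is, whenever all agents can receive positive utility at once.
Throughout the paper, EF1 guarantees refer to such instances.
Other choices of $f$ can fail even when the goods are copies of a single item.

\begin{example}
\label{ex:sqrt}
Two agents share four goods, each worth $9$ to agent~$1$ and $1$ to agent~$2$.
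Suppose that agent~$1$ gets $j$ of them.
For $f(x) = \sqrt{x}$, the total score $3\sqrt{j} + \sqrt{4-j}$ is largest at $j = 3$, and the resulting allocation is not EF1.
By contrast, MNW maximizes $9j(4-j)$ and splits the goods evenly.
\end{example}

\citet{Suksompong23} proved that a differentiable $f$ guarantees EF1 only if it is logarithmic, and \citet{YuenSu23} obtained a corresponding result for continuous welfare functions that need not be additive.
The main theorem of \citet[Theorem~3.1]{CelineSuYu26} shows that the failure in Example~\ref{ex:sqrt} is universal: for any number $n \geq 2$ of agents, every non-logarithmic $f$ that is continuous on $\Rplus$ violates EF1 in some real-valued \emph{identical-good} instance.
This theorem is the subject of the present paper.

We know of two earlier proofs.
The original one moves a single good away from the even split to obtain an inequality for $f$, and then analyzes this inequality in eleven lemmas \citep[Lemmas~3.3--3.13]{CelineSuYu26}.
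A dyadic induction on suprema and infima shows that $f((k+1)x) - f(kx)$ does not depend on $x$, and the resulting functional equation is solved by rational approximation.

A much shorter proof comes from the recent work of \citet[Lemma~1 and Theorem~2]{CelineSuTe26}, whose result also covers non-additive continuous welfare functions and weaker fairness notions.
Specialized to our setting, their argument first establishes that
\[
  f((1+t)x) + f((1-t)y) \leq f(x) + f(y)
\]
for $x, y > 0$ and real $|t| < 1$.
It then iterates this inequality $S$ times with $t = s/S$, lets $S \to \infty$, and repeats the process in reverse to reach $f(e^s x) + f(e^{-s} y) = f(x) + f(y)$.
This is a form of Cauchy's functional equation, which must still be solved in order to identify $f$.

\subsection{Our Results}

In Section~\ref{sec:identical}, we give a simpler proof of the theorem of \citet{CelineSuYu26}, in its full generality.
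We start from the inequality above, which we need only for $t = \pm 1/k$, corresponding to the transfer of one good.
The remainder of the argument is one integration followed by one differentiation.

The idea is as follows.
If $f$ were differentiable, the first-order condition at $t = 0$ would read $xf'(x) = yf'(y)$.
Although $f$ is merely continuous, the inequality holds for all $x$ and $y$ independently, so we may average it as $x$ runs over one interval and $y$ over another.
The averages are differentiable in $t$.
Moreover, if we average over the interval from $1$ to $z$ on a logarithmic scale, the derivative is $(f(z) - f(1))/\log z$.
The first-order condition therefore says that this quotient is the same for all $z$, which is exactly what has to be shown.
Thus a single step replaces both the derivation of a functional equation and its solution.

In Section~\ref{sec:extensions}, we observe that the same inequality forces a strictly increasing $f$ to be continuous on $\Rplus$.
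Hence, for additive welfarist rules, the continuity assumption made in both earlier proofs can be removed.
We also recover, without continuity, the characterizations of \citet[Theorems~3.14 and~3.15]{CelineSuYu26} for two-value instances and for normalized instances with $n \geq 3$.

Several ingredients are borrowed, although we include their proofs.
The instance in Lemma~\ref{lem:transfer} and the normalizing device in Lemma~\ref{lem:normalized} are due to \citet{CelineSuYu26}, and Lemma~\ref{lem:mnw} is due to \citet{CaragiannisKuMo19}.
For differentiable $f$, the constancy of $xf'(x)$ has been used to single out Nash welfare by \citet{SegalhaleviSz19}, \citet{BeiLuSu22}, and \citet{Suksompong23}.
Integrating in order to gain differentiability is a classical technique in the theory of functional equations \citep{Aczel66}.
Our contribution is to apply it to the inequality directly, with an average whose derivative determines $f$.

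\section{Preliminaries}
\label{sec:prelim}

We use the model of \citet{CelineSuYu26}.
An \emph{instance} has a set of agents $N = \{1, \ldots, n\}$ with $n \geq 2$, a finite set of goods $M$, and a value $u_i(g) \in \Rpluszero$ for each $i \in N$ and $g \in M$.
Agent~$i$'s utility for $S \subseteq M$ is $u_i(S) = \sum_{g \in S} u_i(g)$.
An \emph{allocation} $\mathcal{A} = (A_1, \ldots, A_n)$ partitions $M$ into possibly empty bundles, with $A_i$ going to agent~$i$.
It is \emph{EF1} if, for any agents $i$ and $j$, either $A_j$ is empty or $u_i(A_i) \geq u_i(A_j \setminus \{g\})$ for some $g \in A_j$.

An instance is called
\begin{itemize}
  \item \emph{positive-admitting} if some allocation gives all agents positive utility;
  \item \emph{identical-good} if each agent has a single positive value for all goods, possibly different from the values of other agents;
  \item \emph{two-value} if the numbers $u_i(g)$ take at most two distinct values;
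  \item \emph{normalized} if $u_1(M) = \cdots = u_n(M)$.
\end{itemize}

Throughout, $f : \Rpluszero \to \R \cup \{-\infty\}$ is strictly increasing; in particular, it is finite on $\Rplus$.
The \emph{welfare} of an allocation is $\sum_{i \in N} f(u_i(A_i))$, and the \emph{additive welfarist rule with $f$} may choose any allocation of maximum welfare.
The rule \emph{guarantees EF1} for a class of instances if, in each positive-admitting instance of the class, all allocations of maximum welfare are EF1.
We call $f$ \emph{logarithmic} if there are $\alpha > 0$ and $\beta \in \R$ with $f(x) = \alpha \log x + \beta$ for all $x \geq 0$, where $\log$ has base $e$ and $\log 0 = -\infty$.

\begin{definition}
The function $f$ satisfies the \emph{transfer condition} if
\begin{equation}
\label{eq:transfer}
  f((1+t)x) + f((1-t)y) \leq f(x) + f(y)
\end{equation}
for all $x, y \in \Rplus$ and all $t \in \{\pm 1/2, \pm 1/3, \pm 1/4, \ldots\}$.
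\end{definition}

Exchanging $x$ and $y$ has the same effect as changing the sign of $t$, so the condition only needs to be verified for positive $t$.

\section{Identical-Good Instances}
\label{sec:identical}

This section contains the entire proof of the following characterization.

\begin{theorem}[{\citealp[Theorem~3.1]{CelineSuYu26}}]
\label{thm:main}
Fix $n \geq 2$, and suppose that $f : \Rpluszero \to \R \cup \{-\infty\}$ is strictly increasing and is continuous on $\Rplus$.
The following are equivalent:
\begin{enumerate}[label=(\alph*)]
  \item The additive welfarist rule with $f$ guarantees EF1 for identical-good instances with $n$ agents.
  \item $f$ is logarithmic.
\end{enumerate}
\end{theorem}

The first step turns fairness into an inequality, using the instance of \citet[Lemma~3.2]{CelineSuYu26}.

\begin{lemma}
\label{lem:transfer}
Fix $n \geq 2$.
If $f$ is strictly increasing and statement (a) of Theorem~\ref{thm:main} holds, then $f$ satisfies the transfer condition.
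\end{lemma}

\begin{proof}
Let $x, y > 0$, and let $t = 1/k$ for an integer $k \geq 2$.
Take $kn$ goods, each worth $x/k$ to agent~$1$ and $y/k$ to everyone else.
This identical-good instance is positive-admitting, so an allocation of maximum welfare is EF1.
It must give $k$ goods to every agent, since otherwise one agent holds at most $k-1$ goods and another at least $k+1$, contrary to EF1.
Moving a good from agent~$2$ to agent~$1$ replaces the terms $f(x) + f(y)$ of the welfare by $f((1+t)x) + f((1-t)y)$, while the other terms are finite and unchanged.
As the welfare cannot increase, \eqref{eq:transfer} follows.
\end{proof}

The second step is the averaging argument.

\begin{lemma}
\label{lem:average}
If $f$ is strictly increasing, is continuous on $\Rplus$, and satisfies the transfer condition, then $f$ is logarithmic.
\end{lemma}

\begin{proof}
For $r, z > 0$ with $z \neq 1$, let
\[
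  F_z(r) = \int_0^1 f(rz^s) \dd s = \frac{1}{\log z} \int_r^{rz} \frac{f(v)}{v} \dd v,
\]
where we substituted $v = rz^s$.
By the fundamental theorem of calculus, $F_z$ is differentiable, with $F_z'(1) = (f(z) - f(1))/\log z$.

Put $x = z^s$ and $y = e^s$ in \eqref{eq:transfer} and integrate over $s \in [0,1]$ to get
\[
  F_z(1+t) + F_e(1-t) \leq F_z(1) + F_e(1)
  \qquad \text{for } t = \pm 1/2, \pm 1/3, \ldots.
\]
Equality holds at $t = 0$, and the listed values of $t$ approach $0$ from both sides, so the left-hand side has derivative zero at $t = 0$.
Hence $F_z'(1) = F_e'(1)$, that is,
\[
  f(z) = \bigl(f(e) - f(1)\bigr) \log z + f(1).
\]
This formula is also true for $z = 1$.
Since $f$ is strictly increasing, we have $f(e) - f(1) > 0$ and $f(0) \leq \inf_{z > 0} f(z) = -\infty$.
\end{proof}

The converse direction is the EF1 guarantee of MNW, whose proof we recall for completeness.

\begin{lemma}[\citealp{CaragiannisKuMo19}]
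\label{lem:mnw}
If $f$ is logarithmic, then in every positive-admitting instance, all allocations of maximum welfare are EF1.
\end{lemma}

\begin{proof}
Such an allocation $\mathcal{A}$ maximizes the product of the utilities, and this product is positive.
Fix agents $i \neq j$, and let $g^*$ be a good in $A_j$ that agent~$i$ values most.
Moving any $g \in A_j$ to agent~$i$ cannot raise the product, so $(u_i(A_i) + u_i(g))(u_j(A_j) - u_j(g)) \leq u_i(A_i)\, u_j(A_j)$.
Consequently,
\[
  u_i(g)\, u_j(A_j) \leq u_j(g) \bigl(u_i(A_i) + u_i(g)\bigr) \leq u_j(g) \bigl(u_i(A_i) + u_i(g^*)\bigr).
\]
Summing over $g \in A_j$ and dividing by $u_j(A_j) > 0$ gives $u_i(A_j) \leq u_i(A_i) + u_i(g^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:transfer} and~\ref{lem:average} give (a) $\Rightarrow$ (b), and Lemma~\ref{lem:mnw} gives (b) $\Rightarrow$ (a).
\end{proof}

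The proof of Lemma~\ref{lem:transfer} uses only that \emph{some} allocation of maximum welfare is EF1.
The characterization is therefore unaffected by how the rule breaks ties.

\section{Extensions}
\label{sec:extensions}

We now remove the continuity assumption and treat two more classes of instances.
Under continuity, the equivalence of (b) and of (c) with (d) below is due to \citet[Theorems~3.14 and~3.15]{CelineSuYu26}.

\begin{theorem}
\label{thm:extensions}
Fix $n \geq 2$, and let $f : \Rpluszero \to \R \cup \{-\infty\}$ be strictly increasing but not necessarily continuous.
For the additive welfarist rule with $f$, statements (a), (b), and (d) below are equivalent.
If $n \geq 3$, they are also equivalent to (c).
\begin{enumerate}[label=(\alph*)]
  \item The rule guarantees EF1 for identical-good instances with $n$ agents.
  \item The rule guarantees EF1 for two-value instances with $n$ agents.
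  \item The rule guarantees EF1 for normalized instances with $n$ agents.
  \item $f$ is logarithmic.
\end{enumerate}
\end{theorem}

Two further lemmas are needed.
The first shows that the transfer condition rules out jumps.

\begin{lemma}
\label{lem:continuity}
If $f$ is strictly increasing and satisfies the transfer condition, then $f$ is continuous on $\Rplus$.
\end{lemma}

\begin{proof}
A monotone function has at most countably many discontinuities, so $f$ is continuous at some $y > 0$.
Let $z > 0$, and write $f(z^-)$ and $f(z^+)$ for the one-sided limits of $f$ at $z$.
For each integer $k \geq 2$, pick $x$ with $x < z < (1 + 1/k)x$.
By monotonicity and \eqref{eq:transfer},
\[
  0 \leq f(z^+) - f(z^-) \leq f((1 + 1/k)x) - f(x) \leq f(y) - f((1 - 1/k)y).
\]
The last expression tends to $0$ as $k \to \infty$, so $f(z^-) = f(z) = f(z^+)$.
\end{proof}

The second adapts Lemma~\ref{lem:transfer} to normalized instances.
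Following \citet[Lemma~3.16]{CelineSuYu26}, we equalize the agents' totals with one special good, and let the last agent value nothing else.

\begin{lemma}
\label{lem:normalized}
Fix $n \geq 3$.
If $f$ is strictly increasing and statement (c) of Theorem~\ref{thm:extensions} holds, then $f$ satisfies the transfer condition.
\end{lemma}

\begin{proof}
Let $x, y > 0$, let $t = 1/k$ for an integer $k \geq 2$, and set $c = n \max\{x, y\}$.
Take $k(n-1)$ \emph{ordinary} goods, each worth $x/k$ to agent~$1$, $y/k$ to agents $2, \ldots, n-1$, and $0$ to agent~$n$.
Add a good $g^*$, and give it the positive values that make $u_i(M) = c$ for all $i \in N$.
This normalized instance is positive-admitting, as we can give $g^*$ to agent~$n$ and $k$ ordinary goods to each other agent.
Hence an allocation $\mathcal{A}$ of maximum welfare is EF1, and all terms of its welfare are finite.

We claim that $A_n = \{g^*\}$.
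Agent~$n$ holds no ordinary good, because passing it to agent~$1$ would raise the welfare.
Suppose that $g^* \in A_j$ for some $j \neq n$.
Passing $g^*$ to agent~$n$ then replaces $f(u_j(A_j)) + f(0)$ by $f(c) + f(u_j(A_j \setminus \{g^*\}))$.
We have $u_j(A_j) \leq c$ and $0 \leq u_j(A_j \setminus \{g^*\})$; the first inequality is strict if $A_j = \{g^*\}$, and the second is strict otherwise.
The welfare thus rises, and this contradiction proves the claim.

Agents $1, \ldots, n-1$ therefore share exactly the ordinary goods, and EF1 forces each of them to hold $k$ goods.
Since $n \geq 3$, agents $1$ and $2$ are both among them.
Moving a good from agent~$2$ to agent~$1$ now yields \eqref{eq:transfer}, as in Lemma~\ref{lem:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extensions}]
By Lemma~\ref{lem:mnw}, statement (d) implies the other three.
Conversely, (a) implies the transfer condition by Lemma~\ref{lem:transfer}.
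So does (b), because the instance in the proof of that lemma uses only the values $x/k$ and $y/k$, and so does (c) when $n \geq 3$, by Lemma~\ref{lem:normalized}.
The transfer condition implies (d) by Lemmas~\ref{lem:continuity} and~\ref{lem:average}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that the characterization of MNW among additive welfarist rules, for positive-admitting identical-good instances with real values, amounts to a first-order condition for an averaged one-good transfer.
The same argument handles two-value instances and normalized instances with at least three agents, and strict monotonicity is the only assumption on $f$ that these results require.

Our averaging step relies on the welfare being a sum, so it does not replace the argument of \citet{CelineSuTe26} for non-additive rules.
It also lets the values of the goods range over intervals, which is impossible when the values must be integers.
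In that setting, rules other than MNW guarantee EF1 as well, and \citet{CelineSuYu26} ask for an exact description of them.
It would be interesting to see whether a discrete form of averaging can help with this question.

\end{document}
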